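# Keyword Selection under Many Budgets with Positive Carryover: Tight Approximation of Lost Conversions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dropping a keyword from a campaign saves its cost, but it also removes traffic, spending and conversions from the keywords that its users would have searched next. Archak, Mirrokni and Muthukrishnan described this effect with a Markov model of users, and found the best randomized policy under one budget.

We study deterministic policies, which fix one advertising level per keyword, under any number $J$ of expected-spend budgets. We keep their assumptions: the finite absorbing model is known, and more advertising lowers no cost and no transition probability other than that of leaving. The goal is to meet every budget while losing as few conversions as possible relative to full advertising.

Our main result is a randomized polynomial-time algorithm that meets all budgets exactly and whose loss is within a factor $(1+o(1))\ln J$ of the optimum. Improving the leading constant is NP-hard. Carryover therefore leaves the approximation threshold of set cover unchanged, although it makes both the objective and the constraints nonlinear. For fixed $J$ we give a polynomial-time approximation scheme, whose exponent has the optimal order in $1/\varepsilon$ under the Exponential Time Hypothesis. We also give greedy and online versions. The guarantees concern lost conversions: the number retained is NP-hard to approximate within $n^{1-\varepsilon}$ for $n$ keywords.

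**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]; G.1.6 [Optimization]; G.3 [Markov Processes]

**General Terms:** Algorithms, Theory, Economics

**Keywords:** budget optimization, carryover, deterministic policies, knapsack-cover inequalities, submodular cover

## 1. INTRODUCTION

An advertiser whose campaign costs too much must decide what to give up. If keywords do not interact and there is one budget, this is a knapsack problem. With separate limits on products, channels or individual keywords, it is a covering integer program. The approximability of both problems is well understood.

Keywords do interact, because an ad seen today changes what the user searches for tomorrow. Archak, Mirrokni and Muthukrishnan [3] modeled this by a Markov Decision Process (MDP). Under *positive carryover*, they showed that a greedy algorithm solves the analogue of the fractional knapsack problem. They also singled out stationary deterministic policies, that is, keyword lists with one level per keyword, as a class of interest, but their algorithms do not optimize over it. With one budget their solution randomizes at a single keyword. With many budgets it can randomize everywhere, and it says little about which list to choose.

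**EXAMPLE 1.** A brand keyword $y$ receives 99 users directly. A generic keyword $x$ receives 3 users. If $x$ is advertised, a third of them go on to $y$ and the rest convert. Every user who sees the ad at $y$ clicks and converts, and users who see no ad leave. Spending on $y$ is capped at 99.5 clicks.

The best randomized policy throttles $y$ and loses half a conversion. Rounding it by dropping $y$ loses 100. The best list drops $x$, which the randomized policy left untouched, and loses 3. With many capped keywords fed by overlapping generic ones, the choice contains set cover. □

Carryover also destroys additivity. Two keywords may share users, so their losses overlap, and so do their savings. The problem becomes one of minimizing a submodular function under submodular covering constraints, for which general methods lose polynomial factors. We show that the Markov structure removes this obstacle. We contribute the following.

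- *(Main algorithm)* In the model of [3] with $J$ budgets, we find a deterministic policy that meets every budget and loses at most $(1+o(1))\ln J$ times as many conversions as the best one (Theorem 1). The factor does not depend on the number of keywords, the length of user paths, the presence of cycles or the size of the numbers.
- *(Few budgets)* For fixed $J$, the factor can be made $1+\varepsilon$ in polynomial time (Theorem 2).
- *(Greedy and online versions)* A greedy rule achieves $1+\ln(J/\delta)$ if a fraction $\delta$ of each initial overspend may remain (Theorem 3). If budgets arrive one at a time and cuts are irrevocable, we match the classical guarantee for online set cover (Theorem 4).
- *(Lower bounds)* The factor $(1-\varepsilon)\ln J$ is NP-hard, even when each budget caps a single keyword. Under the Exponential Time Hypothesis (ETH), the exponent in Theorem 2 cannot be $o(1/\varepsilon)$. Retained conversions admit no comparable approximation (Theorem 5).

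To our knowledge, these are the first subpolynomial approximation factors for stationary deterministic policies in this model.

## 2. RELATED WORK

Our model is that of [3], which builds on the theory of constrained MDPs [2]. Finding the best stationary deterministic policy in a general constrained MDP is NP-hard [13]. McMahan [21] gives approximation schemes for deterministic policies under one constraint in finite-horizon problems. Those policies use the user's history, so they do not yield keyword lists.

Without carryover, our problem is a covering integer program. Greedy bounds for such programs go back to Dobson [12] and Wolsey [25]. Carr, Fleischer, Leung and Phillips [6] used knapsack-cover inequalities to strengthen the linear relaxation, separating only those needed by the rounding. Kolliopoulos and Young [18] derived an $O(\log J)$ approximation from them, and the leading constant was later made optimal; see [8]. Approximation schemes for a fixed number of constraints descend from [22, 14]. Online covering is treated in [1, 5, 16], with a lower bound for efficient algorithms in [19].

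Our main algorithm follows the plan of [6, 18]: strengthen the relaxation, take the large variables, and sample the others. The new ingredients are the choice of variables, the proof that truncated inequalities survive carryover (Lemma 2), and a notion of "large" that controls overlap at no additional cost (Lemmas 3 and 4). The proofs use elementary potential theory of Markov chains. The tail bound comes from [4], applied to submodular functions as in [24].

For general submodular costs given by an oracle, even one cardinality constraint forces a factor $\Omega(\sqrt{n/\log n})$ [23]; see [17] for submodular constraints. For explicit coverage costs the problem contains Minimum $k$-Union, for which the known guarantees are polynomial [10]. This is the situation for users who follow arbitrary, non-Markov paths. With linear costs and many submodular constraints, the general logarithmic guarantee of [7] satisfies the constraints only partially. Submodularity of the probability of intercepting a Markov walker is used in [20], with a linear interception budget.

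## 3. OUR MODEL AND PROBLEM

Let $X$ be a set of $n$ user states, with initial distribution $\beta$ and ordered advertising levels $a_1\prec\dots\prec a_k$. At level $a$, a user moves from $x$ to $y\in X$ with probability $\mathcal P_{xay}$, and leaves with the remaining probability. Leaving represents both the non-conversion and the final state of [3].

A visit to $x$ earns $r(x)\ge0$. For counting conversions, $r$ is the indicator of the conversion state. For $j=1,\dots,J$, the visit charges $d_j(x,a)\ge 0$ to budget $j$, whose limit is $V_j\ge0$. All data are rational. As in [3], we assume:

- **Positive carryover:** $\mathcal P_{xay}\le\mathcal P_{xby}$ for all $x,y\in X$ and $a\preceq b$.
- **Monotone costs:** $0=d_j(x,a_1)\le\dots\le d_j(x,a_k)$.
- **Absorption:** from every state and under every policy, the user eventually leaves.

From now on, a *policy* is a map $u:X\to\{a_1,\dots,a_k\}$. Let $R(u)$ be its expected total reward and $D_j(u)$ its expected total charge to budget $j$. Its *loss* is $L(u)=R(u_{\rm top})-R(u)$, where $u_{\rm top}\equiv a_k$. Our problem is

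$$\mathrm{OPT}=\min\{L(u):\ D_j(u)\le V_j\ \text{ for all } j\}.\qquad\textbf{[P1]}$$

It is feasible, since $u\equiv a_1$ costs nothing. Its optimal solutions are exactly the feasible deterministic policies with the most conversions.

It is convenient to make all decisions binary. A *gate model* is an absorbing Markov chain $(Y_s)_{s\ge0}$ with a set $\Gamma$ of states called gates, and with nonnegative rewards and charges per visit. A solution *closes* a set $U\subseteq\Gamma$. A user who arrives at a closed gate leaves before earning or paying anything there.

**LEMMA 1 (GATES).** *Problem P1 is equivalent to a gate model with $N\le n(k-1)$ gates.*

**PROOF.** Fix $x$. For $2\le i\le k+1$, let $m_i=\sum_y(\mathcal P_{xa_ky}-\mathcal P_{xa_{i-1}y})$. If $m_i=0$, the levels from $a_i$ upward have the same transitions as $a_{i-1}$ and cost no less, so we discard them. Create a gate $(x,i)$ for each $i$ with $m_i>0$.

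From $x$, the chain moves to $y$ with probability $\mathcal P_{xa_1y}$ and to $(x,2)$ with probability $m_2$. From $(x,i)$, it moves to $y$ with probability $(\mathcal P_{xa_iy}-\mathcal P_{xa_{i-1}y})/m_i$ and to $(x,i+1)$ with probability $m_{i+1}/m_i$. Rewards stay on the original states. Only gates are charged: $(x,i)$ charges $(d_j(x,a_i)-d_j(x,a_{i-1}))/m_i$ to budget $j$.

If the earlier gates are open, a visit to $x$ continues through them to $(x,i)$ with probability $m_i$. Suppose that $(x,i+1)$ is the first closed or missing gate of $x$. By telescoping, the next original state has law $\mathcal P_{xa_i\cdot}$ and the expected charge is $d_j(x,a_i)$. Thus closed sets and policies on the remaining levels realize the same rewards and charges. □

We write $R(U)$, $D_j(U)$ and $L(U)=R(\emptyset)-R(U)$ for a closed set $U$, and $d_j(x)$ for the charge at a state of the gate model.

## 4. CLASSIC RESULTS

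Let $T_U$ be the first time $s\ge0$ at which the chain, with all gates open, is in $U$. Set $T_U=\infty$ if there is no such time. For $B,U\subseteq\Gamma$ and $f\ge0$, define

$$\kappa_U(x)=\Pr[T_U<\infty,\ Y_{T_U}=x],\qquad h_B(x)=\Pr[T_x<T_B],$$

$$F_B(x,y)=\Pr\nolimits_x[T_y<T_B],\qquad W^f_B(x)=\mathbb E_x\sum_{s<T_B}f(Y_s).$$

A subscript $x$ means that the chain starts at $x$; otherwise it starts from $\beta$. We take $f=0$ after the user leaves. The last three quantities vanish for $x\in B$, and $F_B(x,x)=1$ for $x\notin B$. All four can be computed by solving linear systems, and have polynomial bit length.

**Fact 1 (first entrance).** Let $M_f(B)=\sum_x\beta(x)W^f_B(x)$, so that $R=M_r$ and $D_j=M_{d_j}$. The strong Markov property gives

$$M_f(B)-M_f(B\cup U)=\sum_{x\in U\setminus B}\kappa_{B\cup U}(x)W^f_B(x)\ \le\ \sum_{x\in U}h_B(x)W^f_B(x),\tag{1}$$

with equality when $U$ is a single gate, and

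$$W^f_B(x)-W^f_{B\cup\{y\}}(x)=F_B(x,y)\,W^f_B(y),\tag{2}$$

$$h_B(x)\,F_B(x,y)\le h_B(y).\tag{3}$$

Moreover, $L(U)=\mathbb E\sum_s r(Y_s)\mathbf 1[T_U\le s]$ is a coverage function. Hence it is monotone, submodular and subadditive.

**Fact 2 (self-bounding functions [4]).** Let $S$ contain each element of a finite set independently. Let $g\ge0$ satisfy, for every set $A$,

$$0\le g(A)-g(A\setminus\{x\})\le1\ \text{ for all }x,\qquad \sum_{x}\big(g(A)-g(A\setminus\{x\})\big)\le g(A).$$

Then $\mathbb E\,z^{g(S)}\le\exp((z-1)\,\mathbb E g(S))$ for all $z>0$.

**Fact 3 (ellipsoid method [15]).** Given a separation oracle for a rational polyhedron whose defining inequalities have polynomially bounded bit length, one can find a point in it, or conclude that it is empty, in oracle-polynomial time.

**Fact 4 (online covering [5, 16]).** Suppose that covering inequalities with arbitrary nonnegative coefficients on $N$ nonnegative variables arrive one at a time. For a given nonnegative linear cost, a deterministic algorithm maintains a feasible, coordinatewise nondecreasing solution whose cost is $O(\log(N+1))$ times the fractional optimum.

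## 5. KEYWORD SELECTION WITH POSITIVE CARRYOVER

The usual variable in a covering relaxation says whether an item is chosen. Loss is not linear in such variables. We use instead the mass $\kappa(x)$ of users who are stopped at gate $x$, and put

$$c(\kappa)=\sum_{x\in\Gamma}\kappa(x)\,W^r_\emptyset(x).$$

By (1), $c(\kappa_U)=L(U)$.

**DEFINITION 1.** A gate $x$ is *live* for $B$ if $h_B(x)>0$. The *overspend* is $e_j(B)=\max\{0,D_j(B)-V_j\}$. When $e_j(B)>0$, the *cover inequality* for $(B,j)$ is

$$\sum_{x\text{ live for }B}\kappa(x)\,\min\Big\{W^{d_j}_B(x),\ \frac{e_j(B)}{h_B(x)}\Big\}\ \ge\ e_j(B).\tag{4}$$

The truncation prevents a small fraction of a large keyword from paying for the whole overspend. Its validity needs proof. A closed gate may itself stop only a small fraction of its traffic, because other closed gates intercept the rest. The next lemma shows that those gates recover the credit that truncation removes.

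**LEMMA 2 (VALIDITY OF COVER INEQUALITIES).** *If $D_j(U)\le V_j$, then $\kappa_U$ satisfies (4) for every $B$ with $e_j(B)>0$.*

**PROOF.** Write $e,h,F,W$ for $e_j(B),h_B,F_B,W_B^{d_j}$. Let $\kappa'$ be the restriction of $\kappa_{B\cup U}$ to $U\setminus B$. It is supported on live gates and $\kappa'\le\kappa_U$, so it suffices to prove (4) for $\kappa'$.

If $h(x)W(x)\le e$ throughout the support of $\kappa'$, nothing is truncated. By (1), the left side of (4) is then $D_j(B)-D_j(B\cup U)\ge e$.

Otherwise some $y\in U\setminus B$ has $h(y)W(y)>e$. For every live $x$, equations (2) and (3) give

$$W(x)\ge F(x,y)W(y)\ge \frac{e\,F(x,y)}{h(y)},\qquad \frac e{h(x)}\ge\frac{e\,F(x,y)}{h(y)}.$$

So the left side of (4) is at least $\frac{e}{h(y)}\sum_x\kappa'(x)F(x,y)$. A user who reaches $y$ before $B$ must enter $U\setminus B$ no later than that time. Conditioning on the point of entrance gives $\sum_x\kappa'(x)F(x,y)=h(y)$, which proves (4). □

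Consequently the following linear program has value at most OPT:

$$\min\{c(\kappa):\ \kappa\ge0,\ \kappa\text{ satisfies all cover inequalities}\}.\qquad\textbf{[P2]}$$

**EXAMPLE 2.** In Example 1, with mass measured in users, the inequality for $B=\emptyset$ reads $\kappa(x)/3+\kappa(y)/100\ge1$. The objective is $\kappa(x)+\kappa(y)$, so P2 has the correct value 3. □

Independent rounding of P2 can fail, because the sampled gates may all intercept the same users. We first close the gates at which such overlap is likely. Fix an integer $t\ge2$.

**DEFINITION 2.** A live gate $y$ is *crowded* for $(B,\kappa)$ if

$$t^2\sum_{x\in\Gamma}\kappa(x)\,F_B(x,y)\ \ge\ h_B(y).$$

The set $B$ is *stable* for $\kappa$ if no live gate is crowded.

**LEMMA 3 (COST OF CLOSING CROWDED GATES).** *Let $B$ be built from $\emptyset$ one gate at a time. Suppose that each gate, when added, is crowded for the current set and some vector $0\le\kappa'\le\kappa$. Then*

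$$L(B)\le t^2\sum_x\kappa(x)\big(W^r_\emptyset(x)-W^r_B(x)\big).$$

**PROOF.** By (1) and (2), adding $y$ to the current set $A$ increases the loss by

$$h_A(y)W^r_A(y)\le t^2\sum_x\kappa(x)F_A(x,y)W^r_A(y)=t^2\sum_x\kappa(x)\big(W^r_A(x)-W^r_{A\cup\{y\}}(x)\big).$$

The right sides telescope. □

For stable $B$, a *sample* is a random set containing each live gate $x$ independently with probability

$$p(x)=t\,\kappa(x)/h_B(x).$$

Stability and $F_B(x,x)=1$ imply $p(x)<1/t$.

**LEMMA 4 (ONE SAMPLE).** *Let $B$ be stable for $\kappa\ge0$ and let $S$ be a sample.*

*(a) $\mathbb E\,L(B\cup S)-L(B)\le t\sum_x\kappa(x)W^r_B(x)$.*

*(b) If $\kappa$ satisfies the cover inequality for $(B,j)$, then $\Pr[D_j(B\cup S)>V_j]\le(t-1)\exp(2-t)$.*

**PROOF.** Part (a) is the expectation of (1).

For (b), use the abbreviations from the proof of Lemma 2. For live $x$, let $\theta(x)=\min\{1,\,e/(h(x)W(x))\}$, with $\theta(x)=1$ if $W(x)=0$. For a set $A$ of live gates, define

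$$g(A)=\frac1e\,\mathbb E\sum_{s<T_B}d_j(Y_s)\,\max\{\theta(x):x\in A,\ T_x\le s\},$$

where an empty maximum is zero. Since $\theta\le1$, we have $e\,g(A)\le D_j(B)-D_j(B\cup A)$. Thus budget $j$ is met whenever $g(S)\ge1$.

The function $g$ satisfies the hypotheses of Fact 2. Removing $x$ lowers it by at most $g(\{x\})=\theta(x)h(x)W(x)/e\le1$. For each trajectory and time, at most one element's removal lowers the maximum, and it does so by no more than the maximum itself.

Next we bound the mean. Replace the maximum by the weight of the first gate of $S$ that the user meets. The strong Markov property gives

$$e\,g(S)\ge\sum_{x\in S}\kappa_{B\cup S}(x)\,\theta(x)W(x).\tag{5}$$

A user who reaches $x\in S$ before $B$ either enters $S$ at $x$ or meets another gate of $S$ earlier. Hence

$$\kappa_{B\cup S}(x)\ge h(x)-\sum_{x'\in S\setminus\{x\}}h(x')F(x',x).$$

Conditionally on $x\in S$, the subtracted sum has mean at most $t\sum_{x'}\kappa(x')F(x',x)$. By stability, this is less than $h(x)/t$. Taking expectations in (5) and using (4), we get

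$$e\,\mathbb E g(S)\ge\sum_{x\text{ live}} p(x)h(x)\Big(1-\frac1t\Big)\theta(x)W(x)=(t-1)\sum_{x\text{ live}}\kappa(x)\theta(x)W(x)\ge(t-1)\,e.$$

Finally, apply Fact 2 with $z=1/(t-1)\le 1$:

$$\Pr[g(S)<1]\le z^{-1}\,\mathbb E z^{g(S)}\le(t-1)\exp\big((z-1)(t-1)\big)=(t-1)\exp(2-t).\quad□$$

### 5.1 Rounding Algorithm for Many Budgets

Let $t=t(J)$ be the least integer $t\ge2$ such that

$$J\,\big(t\exp(2-t)\big)^t\le\frac1{2(t^2+1)}.\tag{6}$$

For every fixed $\eta>0$, the integer $\lceil(1+\eta)\sqrt{\ln J}\rceil$ satisfies (6) when $J$ is large. Hence $t^2+2\le(1+o(1))\ln J$ as $J\to\infty$.

**Algorithm 1: Rounding a vector $\kappa\ge0$.**

1. Set $B\leftarrow\emptyset$. While some live gate is crowded, add the first such gate to $B$.
2. If $\kappa$ violates the cover inequality for $(B,j)$ for some $j$, report that inequality and stop. Otherwise *accept* $\kappa$.
3. Draw independent samples $S_1,\dots,S_t$ and set $U\leftarrow B\cup S_1\cup\dots\cup S_t$.
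4. If $U$ meets all budgets and $L(U)\le(t^2+1)\,c(\kappa)$, return $U$. Otherwise repeat Step 3.

**THEOREM 1 (MANY BUDGETS).** *Under the assumptions of Section 3, a randomized algorithm with polynomial expected running time returns a deterministic policy that meets all $J$ budgets and has loss at most*

$$\big(t(J)^2+2\big)\,\mathrm{OPT}\le(1+o(1))\ln J\cdot\mathrm{OPT}.$$

**PROOF.** *Observation 1: every accepted vector can be rounded.* By Lemma 3, Lemma 4(a) and submodularity, Step 3 satisfies

$$\mathbb E\,L(U)\le t^2\sum_x\kappa(x)\big(W^r_\emptyset(x)-W^r_B(x)\big)+t\cdot t\sum_x\kappa(x)W^r_B(x)=t^2c(\kappa).\tag{7}$$

The two stages are charged to complementary parts of $c(\kappa)$, which is why the leading constant is 1.

By Markov's inequality, the loss test in Step 4 fails with probability at most $t^2/(t^2+1)$. If $c(\kappa)=0$, it never fails.

Closing more gates never raises spending. So budget $j$ is violated only if $e_j(B)>0$ and all $t$ samples fail to meet it. By Lemma 4(b) and (6), some budget is violated with probability at most $1/(2(t^2+1))$. Each trial therefore succeeds with probability at least $1/(2(t^2+1))$.

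*Observation 2: an accepted vector with $c(\kappa)\le(1+1/(t^2+1))\,\mathrm{OPT}$ can be found in polynomial time.* For a number $Z$, let $K_Z$ be the feasible region of P2 intersected with $\{c(\kappa)\le Z\}$. Run the method of Fact 3 on $K_Z$. At each query point, and at any point that it outputs, check $\kappa\ge0$ and $c(\kappa)\le Z$, and then run Steps 1 and 2. Stop as soon as a point is accepted.

Until then, every answer is a correct separating inequality for $K_Z$. So the run either finds an accepted vector of cost at most $Z$, or shows that $K_Z$ is empty. In the second case $\mathrm{OPT}>Z$, by Lemma 2.

Try $Z=0$ first. If this fails, OPT is a positive rational of polynomial bit length. Bisection on $[0,R(\emptyset)]$ then reaches the stated relative accuracy in polynomially many steps.

Together, the two observations give the factor $(t^2+1)(1+1/(t^2+1))=t^2+2$. □

**Note.** Theorem 1 also holds for gate models in which one visit can generate several others, as with word of mouth. Let $P$ be any nonnegative matrix with spectral radius below 1, and put $w=(I-P)^{-1}\mathbf 1$. The matrix $P(x,y)w(y)/w(x)$ is strictly substochastic. Multiplying the inflow by $w$ and dividing rewards and charges by $w$ preserves the totals of every closed set. The inflow can then be normalized.

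### 5.2 Improved Algorithm for a Fixed Number of Budgets

The classical knapsack schemes guess the few large items in an optimal solution and forbid all other large items. With carryover, an optimal solution may close many gates of large individual loss, since their losses overlap. We let the linear program choose which gate to examine next.

For disjoint sets $C,O\subseteq\Gamma$ of gates forced closed and open, consider the occupation measure program

$$\max\ \sum_x r(x)\rho(x)\qquad\textbf{[P3}(C,O)\textbf{]}$$

subject to $\rho,\sigma\ge0$ and

$$\rho(x)+\sigma(x)=\beta(x)+\sum_y\rho(y)P(y,x)\ \ \forall x,\qquad\sum_xd_j(x)\rho(x)\le V_j\ \ \forall j.$$

Here $P$ is the transition matrix of the gate model, $\rho$ is the mass that passes and $\sigma$ is the mass that is stopped. We impose $\rho=0$ on $C$, and $\sigma=0$ on $O$ and outside $\Gamma$. A gate is *split* if both of its variables are positive.

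**Algorithm 2: Search$(C,O)$, started at $(\emptyset,\emptyset)$, with $m=\lceil J/\varepsilon\rceil$.**

1. If $|C|\ge m$ or P3$(C,O)$ is infeasible, return. Otherwise find an optimal vertex.
2. Record the candidate $U=C\cup\{x:\sigma(x)>0\}$.
3. If some gate is split, choose a split gate $x$ maximizing $L(C\cup\{x\})-L(C)$. Call Search$(C\cup\{x\},O)$ and Search$(C,O\cup\{x\})$.

**THEOREM 2 (FEW BUDGETS).** *Under the assumptions of Section 3, for every $\varepsilon>0$, Algorithm 2 solves at most $(N+1)^{\lceil J/\varepsilon\rceil}$ linear programs. Every candidate meets all budgets, and the best has loss at most $(1+\varepsilon)\mathrm{OPT}$.*

**PROOF.** A program is identified by a sequence of at most $N$ branchings, fewer than $m$ of which close a gate. There are $\sum_{i=1}^m\binom{N+1}{i}\le(N+1)^m$ such sequences.

Consider a vertex, and call $x$ *visited* if $\rho(x)+\sigma(x)>0$. The columns of its positive variables are linearly independent, and they vanish in the flow equations of unvisited states. Their number is therefore at most $J$ plus the number of visited states. Each visited state has a positive variable, so at most $J$ gates are split.

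The vertex is the occupation measure of the rule that stops users at a visited $x$ with probability $\sigma(x)/(\rho(x)+\sigma(x))$. At unvisited states, let the rule stop exactly on $C$. This rule never stops outside $U$. It always stops on $U_0$, the set of non-split gates of $U$.

Occupation measures decrease as stopping probabilities increase. Hence $U$ meets all budgets, and $L(U_0)\le R(\emptyset)-\sum_x r(x)\rho(x)$. Since $C\subseteq U_0$, submodularity gives

$$L(U)\le R(\emptyset)-\sum_x r(x)\rho(x)+\sum_{x\text{ split}}\big(L(C\cup\{x\})-L(C)\big).\tag{8}$$

Fix an optimal set $U^*$, and follow the branches with $C\subseteq U^*$ and $O\cap U^*=\emptyset$. Along this path, P3 is feasible and $R(\emptyset)-\sum_x r(x)\rho(x)\le\mathrm{OPT}$.

Suppose that every candidate on the path has loss above $(1+\varepsilon)\mathrm{OPT}$. By (8), each node has a split gate, and the chosen gate has marginal loss strictly above $\varepsilon\,\mathrm{OPT}/J$. But $L(C)\le L(U^*)=\mathrm{OPT}$, so $|C|<J/\varepsilon$ throughout. The path is therefore never cut off in Step 1 and never ends. This is impossible, because each branching fixes a new gate. □

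In terms of conversions, the best candidate falls short of the best deterministic policy by at most $\varepsilon$ times the total lift $R(\emptyset)-R(\Gamma)$.

### 5.3 Greedy and Online Implementations

Lemma 2 also justifies a rule that needs no linear program. Let

$$\Phi(B)=\sum_{j:\,e_j(\emptyset)>0}e_j(B)/e_j(\emptyset).$$

Starting from $B=\emptyset$, repeatedly close the gate with the least added loss per unit decrease in $\Phi$. Stop when $\Phi\le\delta$, where $0<\delta<1$.

**THEOREM 3 (GREEDY ALGORITHM).** *Under the assumptions of Section 3, this rule ends with $L(B)\le(1+\ln(J/\delta))\,\mathrm{OPT}$ and $e_j(B)\le\delta\,e_j(\emptyset)$ for all $j$.*

**PROOF.** At the current set $B$, give each live gate the weight $\kappa_{U^*}(x)/h_B(x)$, where $U^*$ is optimal. By (1) and $W^r_B\le W^r_\emptyset$, the weighted sum of the added losses is at most OPT.

Closing $x$ reduces $e_j$ by $\min\{h_B(x)W^{d_j}_B(x),e_j(B)\}$. By Lemma 2, the weighted sum of the decreases in $\Phi$ is therefore at least $\Phi(B)$.

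So a greedy step from $\Phi$ to $\Phi'$ costs at most $\mathrm{OPT}\,(\Phi-\Phi')/\Phi$. The last step costs at most OPT. Every other step costs at most $\mathrm{OPT}\ln(\Phi/\Phi')$, and these terms sum to at most $\mathrm{OPT}\ln(J/\delta)$. □

Now suppose that the pairs $(d_j,V_j)$ are fixed in advance but revealed one at a time. After each arrival, the policy must meet all budgets seen so far. A closed gate cannot be reopened.

**THEOREM 4 (ONLINE BUDGETS).** *Under the assumptions of Section 3, a randomized online algorithm always meets the revealed budgets. After $J$ arrivals, its expected loss is $O(\log(N+1)\log(J+1))\,\mathrm{OPT}$.*

**PROOF.** Take $t=5$, and start with $\kappa=0$ and $B=\emptyset$. When budget $j$ arrives, alternate two operations until $B$ stops growing:

- If $e_j(B)>0$, pass the inequality for $(B,j)$ to the algorithm of Fact 4.
- Add crowded gates to $B$ until it is stable.

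Afterward $B$ is stable, and either $e_j(B)=0$ or the inequality for $(B,j)$ holds. Both $\kappa$ and $B$ grow deterministically. Lemma 2 and Fact 4 give $c(\kappa)=O(\log(N+1))\,\mathrm{OPT}$.

Fix independent uniform thresholds $\tau_i(x)\in[0,1]$. After processing budget $j$, close $B$, and close every live $x$ with $\tau_i(x)<p(x)$ for some $i\le\lceil\log_2(j+1)\rceil$. Each index $i$ provides a sample, which fails with probability at most $4\exp(-3)<1/4$ by Lemma 4(b). So budget $j$ remains violated with probability at most $(j+1)^{-2}$.

In that event, also close the set given by Theorem 2 for budget $j$ alone, with $\varepsilon=1$. By subadditivity, these repairs add at most $2\,\mathrm{OPT}$ to the expected loss.

It remains to bound the loss from $B$ and the samples. Gates that are not live for the final $B$ add no loss to it. For the others, $p(x)$ has only increased, since $\kappa$ increases and $h_B$ decreases. Thus their earlier selections are contained in the final samples. Lemmas 3 and 4(a) bound this expected loss by $(25+5\lceil\log_2(J+1)\rceil)\,c(\kappa)$. □

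## 6. LOWER BOUNDS

The constructions below are acyclic and have two levels. A user who sees no ad at a keyword leaves, and a conversion earns 1. Inflows may be left unnormalized, since scaling inflows and budgets together changes no ratio.

**THEOREM 5 (HARDNESS).** *The following hold for instances satisfying the assumptions of Section 3.*

*(a) For every $\varepsilon>0$, approximating P1 within $(1-\varepsilon)\ln J$ is NP-hard, even if each budget charges a single keyword.*

*(b) Under ETH, no algorithm approximates P1 within $1+\varepsilon$ in time $f(\varepsilon)\,|I|^{o(1/\varepsilon)}$, even for $J=1$. Here $|I|$ is the input length and $f$ is any computable function.*

*(c) For every $\varepsilon>0$, approximating the largest reward of a feasible deterministic policy within $n^{1-\varepsilon}$ is NP-hard, even for $J=1$.*

**PROOF.** (a) Set cover on $J$ elements is NP-hard to approximate within $(1-\varepsilon)\ln J$ [11]. Given $m$ sets that cover the elements, create a keyword with inflow 1 for each set, and a keyword $y_j$ with inflow $m$ for each element.

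An advertised set keyword sends its user to the keyword of each of its elements with probability $1/J$, and otherwise converts the user. An advertised $y_j$ always converts. Budget $j$ charges 1 per ad at $y_j$, and its limit is $1/J$ below its spend under full advertising.

A policy that keeps every $y_j$ is feasible exactly when the dropped sets form a cover, and its loss is their number. A policy that drops some $y_j$ loses at least $m$, so it can be replaced by the cover consisting of all sets.

(b) Under ETH, an independent set of size $q$ in a graph on $m>q$ vertices cannot be detected in time $f(q)m^{o(q)}$ [9]. Let $\eta=1/(4m^3)$, make each vertex a keyword, and direct each edge toward its larger endpoint.

An advertised vertex sends its user along each outgoing edge with probability $\eta$, and otherwise converts the user. Its charge equals this immediate conversion probability, so expected spend equals expected reward. Vertex $i$ has inflow $1-\eta\,\mathrm{indeg}(i)$, so under full advertising every vertex has traffic exactly 1. Set the budget so that feasibility means $L(U)\ge q-\eta/2$.

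We have $L(U)=|U|-\omega(U)$, where $\omega(U)$ is the mass of visits to $U$, under full advertising, other than each user's first. There are three bounds on it.

- Every such visit follows an edge, so $\omega(U)\le\eta m^2\le1/4$.
- If $U$ spans an edge, then $\omega(U)\ge\eta$.
- If $U$ is independent, every such visit follows two consecutive edges, so $\omega(U)\le\eta^2m^3=\eta/4$.

An independent set of size $q$ is therefore feasible and gives $\mathrm{OPT}\le q$. If there is none, no set of size at most $q$ is feasible, and $\mathrm{OPT}\ge q+3/4$. Accuracy $\varepsilon=1/(2q)$ distinguishes the two cases.

(c) Given a graph on $m\ge2$ vertices, create keywords $x_i$ and $y_i$ for each vertex $i$. Keyword $x_i$ has inflow $1/m$ and a free ad. The ad sends its user to $y_i$ with probability $m^{-3}$, and to $y_l$ with probability $1/m$ for each neighbor $l$. The ad at $y_i$ costs 1 and converts. The budget is $m^{-3}$.

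Advertising both $x_i$ and $y_l$ for adjacent $i,l$ costs at least $m^{-2}$ and is infeasible. For any other policy, the indices $i$ with both $x_i$ and $y_i$ advertised form an independent set $A$. Its reward and spend both equal $|A|/m^4\le m^{-3}$. Every independent set arises in this way. The claim follows because maximum independent set is NP-hard to approximate within $m^{1-\varepsilon}$ for every $\varepsilon>0$ [26]. □

## 7. CONCLUSIONS

Positive carryover was known to preserve the greedy solution of the fractional knapsack problem. We have shown that, when quality is measured by lost conversions, it also preserves the main guarantees of integer covering. These are the threshold $\ln J$, an approximation scheme for fixed $J$, and the classical greedy and online bounds. The one guarantee that we show to be lost is the fully polynomial scheme for a single budget, which ETH rules out.

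The reason is that conversions and spending are carried by the same Markov chain. One first-entrance distribution linearizes all of them, and it remains valid after truncation. Our results are worst-case statements about a known model, and we have not evaluated the algorithms on campaign data. It remains open how far they extend when some carryover effects are negative or the user's state is only partly observed.
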